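\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\FL}{\mathcal{FL}}
\newcommand{\EUBO}{\mathrm{EUBO}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp PAC-Bayesian Bounds for Machine Unlearning\\ via Bounded-Range Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine unlearning updates a trained model so that it resembles one retrained without some of the data. Jose and Simeone showed that two unlearning criteria, the evidence upper bound and the forgetting Lagrangian, bound the test loss up to an exponential moment, which they left unevaluated. This paper gives explicit bounds for learners of range $\eta$, a class that includes Gibbs learners and Bayesian learners with bounded likelihood ratios. Using such a learner as the prior in the PAC-Bayes-kl inequality multiplies the odds of the certified loss by $e^{\eta}$, and otherwise costs only $O(\log n)$ nats for $n$ samples. A converse shows that this is optimal up to $O(\log n)$ nats. We also treat deletion requests chosen after seeing the data.
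\end{abstract}

\section{Introduction}
Data protection law allows individuals to ask that their records no longer influence a trained model. Since retraining after each request is expensive, \emph{machine unlearning} \cite{cao} modifies the existing model. One then needs to know how well the modified model predicts.

Test loss guarantees are known for particular unlearning methods, for instance with convex losses \cite{sekhari,regehr} or Gaussian posteriors \cite{fu}. Jose and Simeone \cite{jose} gave bounds that hold for all unlearning algorithms at once. Their Corollaries 4.1 and 5.1 bound the test loss by the criterion of variational unlearning \cite{nguyen}, or by the forgetting Lagrangian \cite{golatkar}, plus a multiple of $\log(\xi/\delta)$. Here $1-\delta$ is the confidence level and $\xi$ is an exponential moment under a data-dependent prior. Since $\xi$ depends on the unknown population and is not bounded in \cite{jose}, these results do not give numerical guarantees.

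Our work is motivated by the problem of finding the true cost of such a prior. For Gibbs and private priors, upper bounds follow from localization \cite{catoni}, stability \cite{rivasplata,maurer24}, max-information \cite{dziugaite,lampert}, and conditioning arguments \cite{jung,snj}. As discussed in Section~\ref{sec:prelim}, none of these is sharp for a Gibbs learner that gives each sample a fixed weight $\eta$, which is the regime of Bayesian learning.

The contributions of this paper are as follows. For every learner of range $\eta$ and every loss in $[0,1]$, we prove a PAC-Bayes-kl inequality in which the learner is the prior and the log-odds of the test loss are shifted by $\eta$ (Theorem~\ref{thm:main}). We show that this inequality is optimal up to $O(\log n)$ nats (Theorem~\ref{thm:converse}), and we give a version for unbounded log-likelihoods (Theorem~\ref{thm:variable}). We deduce explicit replacements for both bounds of \cite{jose}, including versions that hold for all deletion sets simultaneously. Finally, we determine the worst-case value of the constant $\xi$ of the forgetting Lagrangian up to a polynomial factor in $n$.

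\section{Learning and Unlearning Algorithms}
In this section, we fix the setting, which is that of \cite{jose} with a bounded loss, and define the class of learners under study.

\subsection{Learning Algorithm}
The data set $D=(Z_1,\dots,Z_n)$ is drawn i.i.d.\ from an unknown distribution $P_Z$ on $\Zc$. A learner $P_{W|D}$ is a stochastic mapping from data sets to a model class $\Wc$. All such mappings are assumed to be defined for data sets of at most $n$ points and to ignore the order of the points. For a measurable loss $\ell:\Wc\times\Zc\to[0,1]$, the test and training losses are
\[
L(w)=\E_{P_Z}[\ell(w,Z)],\qquad \Lh(w|D)=\frac1{|D|}\sum_{z\in D}\ell(w,z).
\]
Their averages under a distribution $U$ on $\Wc$ are written $L(U)$ and $\Lh(U|D)$. The loss $\ell$ need not be the one used in training.

The next definition is a per-sample form of the bounded-range property of Durfee and Rogers \cite{durfee}. We write $Q_D[u]=\E_{Q_{W|D}}[u(W)]$, and $D\triangle D'$ for the symmetric difference of multisets.

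\begin{definition}[Range]
A stochastic mapping $Q_{W|D}$ has range $\eta$, for a measurable $\eta:\Zc\to(0,\infty]$, if for all data sets $D,D'$ and all measurable $u,v:\Wc\to[0,1]$,
\begin{equation}\label{eq:range}
Q_D[v]\,Q_{D'}[u]\ \ge\ \exp\Bigl(-\sum_{z\in D\triangle D'}\eta(z)\Bigr)\,Q_D[u]\,Q_{D'}[v].
\end{equation}
\end{definition}

Unless we speak of a \emph{range function}, $\eta$ is a finite constant. In that case, the choice $v=1$ gives
\begin{equation}\label{eq:dom}
Q_D[u]\le e^{\eta|D\triangle D'|}\,Q_{D'}[u].
\end{equation}

The main example is $Q_{W|D}(dw)\propto\pi(dw)\prod_{z\in D}e^{-c(w,z)}$, where $\pi$ is any distribution and $c(w,z)-c(w',z)\le\eta(z)$ for all $w,w'$. Indeed, the density $\varphi=dQ_{W|D}/dQ_{W|D'}$ satisfies $\varphi(w)\ge\exp(-\sum_{z\in D\triangle D'}\eta(z))\,\varphi(w')$. Multiplying by $v(w)u(w')$ and integrating both variables against $Q_{W|D'}$ gives \eqref{eq:range}. The choice $c=\eta\ell$ is the \emph{Gibbs learner} at inverse temperature $\eta n$, and $c=-\log P_{Z|W}$ is the \emph{Bayesian learner}.

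Passing $W$ through a data-independent stochastic mapping preserves the range, as one sees by applying \eqref{eq:range} to the conditional expectations of $u$ and $v$.

\subsection{Machine Unlearning}
A request names a subset $D_e\subset D$ of $m<n$ samples. The remaining data $D_r=D\setminus D_e$ has size $N=n-m$. An unlearning algorithm $P_{W|W_l,T(D),D_e}$ receives the learned model $W_l\sim P_{W|D}$, a statistic $T(D)$, and $D_e$. Given the data, its output has distribution
\begin{equation}\label{eq:U}
U=\E_{P_{W_l|D}}\bigl[P_{W|W_l,T(D),D_e}\bigr].
\end{equation}
It is \emph{$\epsilon$-certified} if $\KL(U\|P_{W|D_r})\le\epsilon$ \cite{jose}. We call a request \emph{oblivious} if the deleted indices are independent of $D$, as in \cite{jose}. In practice, requests may depend on the data or on the released model \cite{gupta}, so we also consider arbitrary requests.

\section{Preliminaries}\label{sec:prelim}
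In this section, we recall the PAC-Bayesian bound for data-dependent priors and the known estimates of its constant.

\begin{lemma}[{\cite[Theorem 2]{rivasplata}, \cite[Lemma 3.1]{jose}}]\label{lem:pb}
Let $F:[0,1]^2\to[0,\infty]$ be convex and lower semicontinuous, and let $\xi=\E[\exp F(\Lh(W|D),L(W))]$, where $D\sim P_Z^{\otimes n}$ and $W\sim Q_{W|D}$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $D$, every distribution $U$ on $\Wc$ satisfies
\[
F\bigl(\Lh(U|D),L(U)\bigr)\le\KL(U\|Q_{W|D})+\log(\xi/\delta).
\]
\end{lemma}
\begin{proof}
By Jensen's inequality and change of measure, the left-hand side is at most $\KL(U\|Q_{W|D})+\log Q_D[e^F]$. Apply Markov's inequality to $Q_D[e^F]$.
\end{proof}

Let $\kl(q\|s)$ be the KL divergence between Bernoulli distributions with means $q$ and $s$. Put $\kl_+(q\|s)=\kl(q\|s)$ if $q<s$, and $\kl_+(q\|s)=0$ otherwise. For $q,s\in[0,1]$ we use the standard facts
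\begin{gather}
\kl_+(q\|s)=\sup_{\lambda\ge0}\bigl\{-\lambda q-\log(1-s+se^{-\lambda})\bigr\},\label{eq:dual}\\
\kl_+(q\|s)\le c\ \Longrightarrow\ s\le q+\min\bigl\{\sqrt{c/2},\ \sqrt{2qc}+2c\bigr\}.\label{eq:pinsker}
\end{gather}

For the Gibbs learner, the closest earlier results are the following. We use them only for comparison.
\begin{itemize}
\item Improving on \cite{rivasplata}, Maurer \cite[Theorem 3.4]{maurer24} proved that for $\lambda>0$,
\begin{equation}\label{eq:maurer}
\log\E\bigl[e^{n\lambda(L(W)-\Lh(W|D))}\bigr]\le n\Bigl(\frac{\lambda^2}8+\frac{\lambda\eta}2+\frac{\eta^2}2\Bigr).
\end{equation}
\item The learner is $2\eta$-differentially private under replacement of a sample. The max-information method \cite{dziugaite}, with the improved constant of \cite{lampert}, then bounds the binary divergence between its training and test losses by $\eta^2/2+o(1)$. Like \eqref{eq:maurer}, this leaves a positive bound at zero training loss, however large $n$ is.
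\item Catoni's localized bounds \cite[Section 1.3]{catoni} have no such floor. However, the prior must be built from the evaluation loss, and the form that involves only $\Lh(U|D)$ and $\KL(U\|Q_{W|D})$ requires $\eta<\log2$.
\item The conditioning argument of \cite{jung,snj} shifts log-odds by the privacy parameter, which here is $2\eta$. It is tight for randomized response.
\end{itemize}
There are also bounds that use further information, such as the prior mass of models with small training loss \cite{maurer25}. These are not comparable with ours.

\section{A Sharp PAC-Bayesian Bound}
In this section, we state the main inequality, apply it to unlearning, and show that it is optimal.

\subsection{The Learner as a Prior}
Define
\[
\sigma_\eta(p)=\frac{pe^{-\eta}}{1-p+pe^{-\eta}},\qquad C_n=2n^{3/2}(6+\eta+\log n).
\]
The map $\sigma_\eta$ divides the odds of $p$ by $e^\eta$. It is increasing and convex on $[0,1]$, and
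\begin{equation}\label{eq:sigma}
\sigma_\eta(p)\ge e^{-\eta}p,\qquad \sigma_\eta(p)\ge p-\tanh(\eta/4).
\end{equation}
The two lower bounds are the tangents at $p=0$ and $p=1/(1+e^{-\eta/2})$.

\begin{theorem}\label{thm:main}
Let $Q_{W|D}$ have range $\eta$. For $D\sim P_Z^{\otimes n}$ and $W\sim Q_{W|D}$,
\begin{equation}\label{eq:moment}
\E\Bigl[\exp\Bigl(n\,\kl_+\bigl(\Lh(W|D)\,\big\|\,\sigma_\eta(L(W))\bigr)\Bigr)\Bigr]\le C_n.
\end{equation}
Consequently, with probability at least $1-\delta$ over $D$, every distribution $U$ on $\Wc$ satisfies
\begin{equation}\label{eq:main}
n\,\kl_+\bigl(\Lh(U|D)\,\big\|\,\sigma_\eta(L(U))\bigr)\le\KL(U\|Q_{W|D})+\log\frac{C_n}\delta.
\end{equation}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:moment} is proved in Appendix~\ref{app:main}, using the moment inequality of Appendix~\ref{app:moment}. By \eqref{eq:dual} and the convexity of $\sigma_\eta$, the function $(q,p)\mapsto n\,\kl_+(q\|\sigma_\eta(p))$ is a supremum of continuous convex functions. Lemma~\ref{lem:pb} therefore gives \eqref{eq:main}.
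\end{proof}

Inequality \eqref{eq:main} has the form of the PAC-Bayes-kl bound \cite{seeger}, although its prior has seen all the data. The shift in log-odds is $\eta$, half the privacy parameter. A similar halving is known for the composition of bounded-range mechanisms \cite{durfee,dong}.

To solve \eqref{eq:main} for the test loss, let $B_\eta(q,c)=\sup\{p\in[0,1]:\kl_+(q\|\sigma_\eta(p))\le c\}$. This function is nondecreasing in both arguments, and it is less than $1$ whenever $q<1$ and $c<\infty$. By \eqref{eq:pinsker} and \eqref{eq:sigma},
\begin{equation}\label{eq:relax}
B_\eta(q,c)\le\min\Bigl\{q+\tanh(\eta/4)+\sqrt{c/2},\ \ e^\eta\bigl(q+\sqrt{2qc}+2c\bigr)\Bigr\}.
\end{equation}
As an example, take the Gibbs learner itself with $\eta=1$ and training loss $0.05$, and let $n\to\infty$. The bound from \eqref{eq:maurer} is vacuous, max-information gives $0.503$, and a log-odds shift of $2\eta$ gives $0.280$. Theorem~\ref{thm:main} gives $0.125$, which is optimal by Theorem~\ref{thm:converse}.

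The same method applies when the influence of a sample is not uniformly bounded.

\begin{theorem}\label{thm:variable}
Let $Q_{W|D}$ have range function $\eta(\cdot)$, and put $\tau=\E_{P_Z}[\tanh(\eta(Z)/4)]$ and $C'_n=2n^{3/2}(4+\log n)$. With probability at least $1-\delta$ over $D$, every $U$ satisfies
\[
L(U)\le\Lh(U|D)+\tau+\frac1n+\sqrt{\frac{\KL(U\|Q_{W|D})+\log(C'_n/\delta)}{2n}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

No moment condition on $\eta(Z)$ is needed, and the learner need not be differentially private. The constant $\tau$ is the mean of a bounded function of one sample, so it can be estimated from $D$. For an oblivious request, the theorem applies with $(D_r,N)$ in place of $(D,n)$.

\subsection{The Test Loss After Unlearning}

\begin{corollary}\label{cor:unl}
Let $Q_{W|D}$ have range $\eta$, and write $\epsilon(U)=\KL(U\|Q_{W|D_r})$.

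(a) For an oblivious request, with probability at least $1-\delta$, every $U$ satisfies
\begin{equation}\label{eq:obl}
L(U)\le B_\eta\Bigl(\Lh(U|D_r),\ \frac{\epsilon(U)+\log(C_n/\delta)}{N}\Bigr).
\end{equation}

(b) With probability at least $1-\delta$ over $D$, for all $m<n$, all $D_e\subset D$ of size $m$, and all $U$,
\begin{equation}\label{eq:adv}
L(U)\le B_\eta\Bigl(\frac{N\Lh(U|D_r)+m}{n},\ \frac{\epsilon(U)+\eta m+\log(C_n/\delta)}{n}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
(a) Given the deleted indices, $D_r$ is an i.i.d.\ sample of size $N$. Apply \eqref{eq:main} and use $C_N\le C_n$.

(b) The event on which \eqref{eq:main} holds does not involve $D_e$. For every $D_e$ we have $n\Lh(U|D)\le N\Lh(U|D_r)+m$, and \eqref{eq:dom} gives $\KL(U\|Q_{W|D})\le\epsilon(U)+\eta m$.
\end{proof}

With $Q_{W|D}=P_{W|D}$, the corollary covers every $\epsilon$-certified algorithm. Part (b) avoids the term $\log\binom nm$ of a union bound over requests. For fixed $\eta$, an unlearned model with zero loss on $D_r$ has test loss $O((\epsilon+m+\log(n/\delta))/n)$, whatever the model class and however the request was chosen.

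\subsection{Optimality}

\begin{theorem}\label{thm:converse}
Fix $\eta>0$, $p\in(0,1)$, and integers $0\le m\le j\le n$ with $m<n$. There are a population, a $\{0,1\}$-valued loss, and a Bayesian learner of range $\eta$ with the following property. With probability at least $1/2$ over $D$, there exist $D_e\subset D$ of size $m$ and a distribution $U$ such that $L(U)=p$, $\Lh(U|D_r)=(j-m)/N$, and
\[
\KL(U\|P_{W|D_r})\le\Bigl[n\,\kl\bigl(j/n\,\|\,\sigma_\eta(p)\bigr)-(1-p)\eta m\Bigr]_++\log\bigl(25(n+1)\bigr).
\]
\end{theorem}
\begin{proof}
The example consists of many models with independent errors. Details are in Appendix~\ref{app:converse}.
\end{proof}

For $m=0$, this shows that \eqref{eq:main} is tight within $\log(25(n+1)C_n/\delta)$ nats at every pair with $j/n\le\sigma_\eta(p)$. In particular, suppose that a continuous function $F$ satisfies $nF(\Lh(U|D),L(U))\le\KL(U\|P_{W|D})+o(n)$ for all $U$, with probability above $1/2$, uniformly over problems with a learner of range $\eta$. Then
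\[
F(q,p)\le\kl_+(q\|\sigma_\eta(p))\qquad\text{for all }0\le q<p<1.
\]
For $q\le\sigma_\eta(p)$, this follows by letting $j/n\to q$. For larger $q$, do the same with the smaller range $\eta'$ defined by $\sigma_{\eta'}(p)=q$.

For $m>0$, the first argument of $B_\eta$ in \eqref{eq:adv} equals $j/n$. The theorem then shows that, up to logarithmic terms, the coefficient $\eta$ of $m$ cannot be lowered below $(1-p)\eta$ at test loss $p$.

\section{Variational Unlearning}
In this section, we apply these results to the Bayesian learner. Variational unlearning \cite{nguyen} minimizes the evidence upper bound
\[
\EUBO(V)=\E_V[\log P_{D_e|W}]+\KL(V\|P_{W|D})
\]
over distributions $V$. Corollary 4.1 of \cite{jose} bounds the test log-loss by $1/m$ times the average EUBO, plus $m^{-1}\log(\bar\xi_{\mathrm{AVU}}/\delta)$, where
\[
\bar\xi_{\mathrm{AVU}}=\E\bigl[\exp\bigl(-m\,\E_{P_Z}[\log P_{Z|W}]-\log P_{D_e|W}\bigr)\bigr],\qquad W\sim P_{W|D}.
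\]
By Jensen's inequality, $m^{-1}\log\bar\xi_{\mathrm{AVU}}$ is at least the sum of the expected test and training log-losses of the original model. Bounding this constant is thus already a generalization problem. The following bound contains no unknown constant.

\begin{corollary}\label{cor:eubo}
Let $P_{W|D}$ be a Bayesian learner with $0<P_{Z|W}(z|w)\le e^\eta P_{Z|W}(z|w')$ for all $z,w,w'$. Then both parts of Corollary~\ref{cor:unl} hold uniformly over unlearning algorithms, with $U$ given by \eqref{eq:U} and with $\epsilon(U)$ replaced by
\[
\mathcal E=\E_{P_{W_l|D}}\bigl[\EUBO(P_{W|W_l,T(D),D_e})\bigr]+\log\E_{P_{W|D}}\bigl[1/P_{D_e|W}\bigr].
\]
\end{corollary}
\begin{proof}
The density of $P_{W|D_r}$ with respect to $P_{W|D}$ is proportional to $1/P_{D_e|W}$. Hence, as observed in \cite{nguyen}, $\KL(V\|P_{W|D_r})=\EUBO(V)+\log\E_{P_{W|D}}[1/P_{D_e|W}]$. Convexity of the divergence gives $\epsilon(U)\le\mathcal E$.
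\end{proof}

If the log-loss takes values in an interval of length $\eta$, we may rescale it to serve as $\ell$. For an oblivious request, the test log-loss then exceeds the training log-loss on $D_r$ by at most
\[
\eta\tanh(\eta/4)+\eta\sqrt{\frac{\mathcal E+\log(C_n/\delta)}{2(n-m)}}.
\]
The confidence term now decreases with $n-m$ instead of $m$, so the bound is useful even for a single deleted sample. The corollary applies equally to the classification error of the same model.

\section{Forgetting Lagrangian-Based Unlearning}
In this section, we turn to the criterion of \cite{golatkar}. Fix any data-independent reference mapping $\tilde P_{W|W_l}$, and put $Q_{W|D}=\E_{P_{W_l|D}}[\tilde P_{W|W_l}]$. Averaged over the learned model, the forgetting Lagrangian with multiplier $1/\beta$ is
\[
\FL_\beta(U)=\Lh(U|D_r)+\beta^{-1}\KL(U\|Q_{W|D_r}).
\]
Corollary 5.1 of \cite{jose} gives $L(U)\le\FL_\beta(U)+\beta^{-1}\log(\xi_{\FL}/\delta)$, where $\xi_{\FL}=\E[e^{\beta(L(W)-\Lh(W|D_r))}]$ and $W\sim Q_{W|D_r}$.

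\begin{corollary}\label{cor:fl}
Let the learner have range $\eta$, and let the request be oblivious.

(a) With probability at least $1-\delta$, for all unlearning algorithms and all $\beta>0$ simultaneously,
\[
\sigma_\eta(L(U))\le\frac{1-\exp\bigl(-[\beta\,\FL_\beta(U)+\log(C_n/\delta)]/N\bigr)}{1-e^{-\beta/N}}.
\]

(b) Put $\lambda=\beta/N$ and $\psi_\eta(\lambda)=\max_{p\in[0,1]}\{\lambda p+\log(1-(1-e^{-\lambda})\sigma_\eta(p))\}$. Then
\[
e^{N\psi_\eta(\lambda)}\le\sup\xi_{\FL}\le C_N\,e^{N\psi_\eta(\lambda)},\qquad \psi_\eta(\lambda)\le\frac{\lambda^2}8+\lambda\tanh\frac\eta4,
\]
where the supremum is over populations, losses, reference mappings, and learners of range $\eta$.
\end{corollary}
\begin{proof}
The mapping $Q_{W|D}$ has range $\eta$. Part (a) follows from \eqref{eq:main} for $D_r$ and from \eqref{eq:dual} with $\lambda=\beta/N$.

For (b), identity \eqref{eq:dual} gives $\lambda(p-q)\le\kl_+(q\|\sigma_\eta(p))+\psi_\eta(\lambda)$, so \eqref{eq:moment} yields the upper bound. The lower bound is proved in Appendix~\ref{app:converse}. The estimate of $\psi_\eta$ follows from \eqref{eq:sigma} and Hoeffding's lemma, $\log(1-s+se^{-\lambda})\le-\lambda s+\lambda^2/8$.
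\end{proof}

Part (a) allows the multiplier to be tuned on the data at no cost, and arbitrary requests are covered by \eqref{eq:adv} with the same $Q_{W|D}$. Part (b) identifies the exponential growth rate of $\xi_{\FL}$. Compared with \eqref{eq:maurer}, it removes the term $\eta^2/2$ and at least halves the cross term.

\section{Conclusion}
We have determined, up to $O(\log n)$ nats, the cost of using a learner of constant range as its own PAC-Bayesian prior. This turns the EUBO and the forgetting Lagrangian into explicit guarantees on the test loss. Unlike the bounds of \cite{jose}, which leave $\xi$ unevaluated, ours require a bounded evaluation loss and a range condition. When $n\eta^2=O(\log n)$, the term $\log C_n$ can outweigh the gain over \eqref{eq:maurer}. We have not determined the best order of $C_n$, nor the exact coefficient of $m$ in \eqref{eq:adv}.

\appendix
\section{A Moment Inequality}\label{app:moment}
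In Appendices~\ref{app:moment} and~\ref{app:main}, $D\sim P_Z^{\otimes n}$ and $W\sim Q_{W|D}$. Put $Y_0=1$ and
\[
Y_k=\binom nk^{-1}\sum_{I\subset\{1,\dots,n\},\,|I|=k}\ \prod_{i\in I}\bigl(1-\ell(W,Z_i)\bigr),\qquad 1\le k\le n.
\]
For $a>0$ and $\kappa\in[0,1)$, define
\[
\Lambda(a,\kappa)=\frac{1+a-2\kappa\sqrt a}{1-\kappa^2},\qquad \Lambda(a)=\E_{P_Z}\bigl[\Lambda(a,e^{-\eta(Z)/2})\bigr].
\]
Let $K(\kappa)=\left(\begin{smallmatrix}1&\kappa\\ \kappa&1\end{smallmatrix}\right)$ and $h=(1,\sqrt a)^{\top}$. Since $\Lambda(a,\kappa)=h^\top K(\kappa)^{-1}h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psd}
hh^\top\preceq\Lambda(a,\kappa)\,K(\kappa)
\end{equation}
in the positive semidefinite order. Comparing diagonal entries shows that $\Lambda(a)\ge\max\{1,a\}$.

\begin{lemma}\label{lem:moment}
Let $Q_{W|D}$ have range function $\eta(\cdot)$. For every loss in $[0,1]$, all integers $1\le k\le n$ and $r\ge0$, and every $a>0$,
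\[
\binom{k+r}{k}\,a^r\,\E\bigl[L(W)^r\,Y_k\bigr]\le\Lambda(a)^{k+r}.
\]
\end{lemma}

The proof bounds how well the model reveals which subset of a larger sample it was trained on, a viewpoint used in \cite{sz,snj}. The passage to a quadratic form was suggested by the maximum diversity theorem of Leinster and Meckes \cite{leinster}.

\begin{proof}
Draw $X_1,\dots,X_{k+r}$ and a data set $D_0$ of $n-k$ further points, all i.i.d.\ from $P_Z$. Let $A$ and $B$ run over the $k$-element subsets of $\{1,\dots,k+r\}$, and define
\[
D_A=D_0\cup\{X_i:i\in A\},\qquad \chi_A(w)=\prod_{i\in A}\bigl(1-\ell(w,X_i)\bigr)\prod_{i\notin A}\ell(w,X_i).
\]
The same products summed over subsets of all sizes equal $1$, so $\sum_A\chi_A\le1$. Put
\[
G_{AB}=Q_{D_A}[\chi_B],\qquad g_A=G_{AA},\qquad \Gamma=\sum_Ag_A.
\]
Then $\sum_BG_{AB}\le1$. Let $\kappa_i=e^{-\eta(X_i)/2}$ and $K_{AB}=\prod_{i\in A\triangle B}\kappa_i$. Applying \eqref{eq:range} to $D_A,D_B$ with $u=\chi_A$ and $v=\chi_B$ gives $G_{AB}G_{BA}\ge K_{AB}^2\,g_Ag_B$. Therefore
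\begin{equation}\label{eq:quad}
\Gamma\ge\sum_{A,B}\frac{g_AG_{AB}+g_BG_{BA}}2\ge\sum_{A,B}\sqrt{g_Ag_BG_{AB}G_{BA}}\ge\sum_{A,B}g_Ag_BK_{AB}.
\end{equation}

Index the first coordinate in \eqref{eq:psd} by ``$i\in A$'' and the second by ``$i\notin A$''. Then $(K_{AB})$ is a principal submatrix of $\bigotimes_iK(\kappa_i)$, and the entry of $h^{\otimes(k+r)}$ at each $A$ is $a^{r/2}$. Tensor products preserve the order between positive semidefinite matrices. Hence \eqref{eq:psd} and \eqref{eq:quad} give
\[
a^r\Gamma^2\le\Bigl(\prod_i\Lambda(a,\kappa_i)\Bigr)\sum_{A,B}g_Ag_BK_{AB}\le\Gamma\prod_i\Lambda(a,\kappa_i).
\]
Thus $a^r\Gamma\le\prod_i\Lambda(a,\kappa_i)$, and the right-hand side has mean $\Lambda(a)^{k+r}$.

It remains to compute $\E[\Gamma]$. Each $D_A$ is an i.i.d.\ sample of size $n$, independent of the $r$ points $X_i$ with $i\notin A$. Integrating out those points gives $\E[g_A]=\E[L(W)^r\prod_{i\le k}(1-\ell(W,Z_i))]$. This equals $\E[L(W)^rY_k]$, because $Q_{W|D}$ ignores the order of the data. There are $\binom{k+r}k$ sets $A$, which proves the lemma.
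\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:variable}}\label{app:main}
Steps 1 and 2 hold for any range function.

\paragraph{Step 1: expansion in the $Y_k$.}
Let $b_k=\max_{t\in[0,1]}\binom nkt^k(1-t)^{n-k}$, where the maximum is attained at $t=k/n$. It is known that $\sum_{k=0}^nb_k\le2\sqrt n$ for all $n\ge1$ \cite[Lemma 19]{germain}. Since $b_k=b_{n-k}$,
\begin{equation}\label{eq:bk}
\sum_{k=1}^nk\,b_k\le n^{3/2}.
\end{equation}
We claim that for every real $s<1$,
\begin{equation}\label{eq:expand}
\exp\bigl(n\,\kl_+(\Lh(W|D)\|s)\bigr)\le1+\sum_{k=1}^nb_k\frac{Y_k}{(1-s)^k}.
\end{equation}
Write $q=\Lh(W|D)$. The claim is clear if $q\ge s$. Otherwise put $t=1-q/s\in(0,1]$. For $y\in[0,1]$, the weighted AM--GM inequality gives
\[
1-t+t\,\frac{1-y}{1-s}=y\,\frac qs+(1-y)\,\frac{1-q}{1-s}\ge\Bigl(\frac qs\Bigr)^{y}\Bigl(\frac{1-q}{1-s}\Bigr)^{1-y},
\]
with $0^0=1$. These are the usual betting factors for a bounded mean \cite{wsr}. Take the product over $y=\ell(W,Z_i)$, $i=1,\dots,n$. The right-hand side becomes $e^{n\kl(q\|s)}$. The left-hand side expands to $\sum_k\binom nkt^k(1-t)^{n-k}Y_k(1-s)^{-k}$. This proves \eqref{eq:expand}.

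\paragraph{Step 2: summing the moments.}
Let $\gamma\in(0,1]$, let $\mathcal V\subset\Wc$ be measurable, and let $s(\cdot)$ be a measurable function. Suppose that for each $w\in\mathcal V$ there are $a>0$ and a finite $\Lambda\ge\Lambda(a)$, which may depend on $w$, such that
\begin{equation}\label{eq:tangent}
1-s(w)=\Lambda-aL(w)\ge\gamma\Lambda.
\end{equation}
We claim that, for $1\le k\le n$,
\begin{equation}\label{eq:sum}
\E\Bigl[\one\{W\in\mathcal V\}\frac{Y_k}{(1-s(W))^k}\Bigr]\le2+2k\log\frac2\gamma.
\end{equation}
Put $S_r=\sup_{a>0}\binom{k+r}ka^r\Lambda(a)^{-k-r}$. This is finite because $\Lambda(a)\ge\max\{1,a\}$, and Lemma~\ref{lem:moment} gives $S_r\,\E[L(W)^rY_k]\le1$.

Fix $w\in\mathcal V$ and let $x=aL(w)/\Lambda$, so that $1-x=(1-s(w))/\Lambda\ge\gamma$. In independent trials with success probability $1-x$, the time of the $k$th success has mean at most $k/\gamma$. By Markov's inequality it is at most $2k/\gamma$ with probability at least $1/2$. Thus, summing over $r\ge0$ with $k+r\le2k/\gamma$,
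\[
\frac12\le\sum_r\frac k{k+r}\binom{k+r}kx^r(1-x)^k\le(1-s(w))^k\sum_r\frac k{k+r}S_r\,L(w)^r.
\]
The last sum does not involve $a$ or $\Lambda$. Multiplying by $2Y_k(1-s(w))^{-k}$ and taking expectations bounds the left-hand side of \eqref{eq:sum} by $2\sum_{k\le j\le2k/\gamma}k/j\le2+2k\log(2/\gamma)$.

\paragraph{Step 3: models with test loss away from one.}
Now let $\eta$ be constant, and set $\kappa=e^{-\eta/2}$, $\gamma=e^{-\eta}/n$, and $s(w)=\sigma_\eta(L(w))$. For $p=L(w)$ write $M=1-p+\kappa^2p$, so that $1-s(w)=(1-p)/M$. Choose $a=\kappa^2/M^2$ and $\Lambda=\Lambda(a)$. Since $(1-\kappa^2)p=1-M$,
\[
(1-\kappa^2)(\Lambda-ap)=1-2\kappa\sqrt a+aM=1-\frac{\kappa^2}M=(1-\kappa^2)\frac{1-p}M.
\]
Hence $\Lambda-ap=1-s(w)$. Also $\Lambda-ap\ge(1-p)\Lambda$, because $\Lambda\ge a$. So \eqref{eq:tangent} holds on $\{L\le1-\gamma\}$, and \eqref{eq:sum} gives
\begin{equation}\label{eq:bulk}
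\E\bigl[\one\{L\le1-\gamma\}\,Y_k(1-s)^{-k}\bigr]\le2+2k\bigl(\eta+\log(2n)\bigr).
\end{equation}

\paragraph{Step 4: models with test loss near one.}
Fix $r\ge1$ and put $\rho=k/(k+r)$. Define a second loss by
\[
1-\ell'(w,z)=\frac{\rho\,(1-\ell(w,z))}{1-L(w)}\quad\text{if }1-L(w)\ge\rho,\qquad \ell'(w,z)=1\quad\text{otherwise}.
\]
It takes values in $[0,1]$, and its mean is $1-\rho$ in the first case. Apply Lemma~\ref{lem:moment} to $\ell'$ with $a=e^\eta$, for which $\Lambda(a)=e^\eta$. This gives
\[
\binom{k+r}k\rho^k(1-\rho)^r\;\E\bigl[\one\{1-L\ge\rho\}\,Y_k(1-L)^{-k}\bigr]\le e^{\eta k}.
\]
As $r\to\infty$, the factor in front tends to $k^ke^{-k}/k!\ge1/(e\sqrt k)$. By monotone convergence,
\[
\E\bigl[\one\{L<1\}\,Y_k(1-L)^{-k}\bigr]\le e\sqrt k\,e^{\eta k}.
\]
If $L>1-\gamma$, then $M\le e^{-\eta}(1+1/n)$, and so $M^k\le e^{1-\eta k}$. Therefore
\begin{equation}\label{eq:edge}
\E\bigl[\one\{1-\gamma<L<1\}\,Y_k(1-s)^{-k}\bigr]\le e^2\sqrt k.
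\end{equation}

Finally, if $L(w)=1$, then $\ell(w,Z)=1$ almost surely. By \eqref{eq:dom}, the law of $(D,W)$ is absolutely continuous with respect to $P_Z^{\otimes n}\otimes Q_{W|D'}$ for any fixed $D'$. Hence, almost surely on $\{L(W)=1\}$, we have $\Lh(W|D)=1$, and the integrand in \eqref{eq:moment} equals $1$.

\paragraph{Proof of \eqref{eq:moment}.}
Since $2+2\log2+e^2<11$, the right-hand sides of \eqref{eq:bulk} and \eqref{eq:edge} add up to at most $k(11+2\eta+2\log n)$. By \eqref{eq:expand} and \eqref{eq:bk}, the expectation in \eqref{eq:moment} is at most $1+n^{3/2}(11+2\eta+2\log n)\le C_n$. \qed

\paragraph{Proof of Theorem~\ref{thm:variable}.}
We have $\Lambda(1,\kappa)=2/(1+\kappa)$, so $\Lambda(1)=1+\tau$. Take $a=1$, $\Lambda=1+\tau+1/n\le3$, and $s(w)=L(w)-\tau-1/n$. Then \eqref{eq:tangent} holds on all of $\Wc$ with $\gamma=1/(3n)$. By \eqref{eq:bk}, \eqref{eq:expand} and \eqref{eq:sum},
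\[
\E\bigl[e^{n\,\kl_+(\Lh(W|D)\|s(W))}\bigr]\le1+n^{3/2}\bigl(2+2\log(6n)\bigr)\le C'_n.
\]
Pinsker's inequality gives $\kl_+(q\|s)\ge2[s-q]_+^2$. Lemma~\ref{lem:pb} with $F(q,p)=2n[p-q-\tau-1/n]_+^2$ completes the proof. \qed

\section{Proof of the Lower Bounds}\label{app:converse}
The example is a binary version of Derrida's random energy model \cite{derrida}. Classifiers with independent errors were also used in \cite{grunwald} to study Bayesian learning under misspecification.

Let $\Wc=\{1,\dots,J\}$ carry the uniform prior, and let $\Zc=\{0,1\}^J$. Under $P_Z$, the coordinates $Z(w)$ are independent Bernoulli variables with mean $p$. Take $\ell(w,z)=z(w)$, so that $L(w)=p$ for all $w$, and take the likelihood
\[
P_{Z|W}(z|w)=\frac{e^{-\eta z(w)}}{2^{J-1}(1+e^{-\eta})}.
\]
The Bayesian learner has range $\eta$, and $P_{W|D}(w)\propto e^{-\eta H_w(D)}$, where $H_w(D)=\sum_{z\in D}z(w)$. Write $M=1-p+pe^{-\eta}$ and $s=\sigma_\eta(p)$.

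\paragraph{Proof of Theorem~\ref{thm:converse}.}
Let $b=\binom njp^j(1-p)^{n-j}$ and $J=\lceil2/b\rceil$. With probability at least $1-e^{-2}$, some model $v$ has $H_v(D)=j$. For each such $v$, let $D^v$ be the data set obtained by deleting the first $m$ samples on which $v$ has loss $1$. Define
\[
R=\sum_{v:\,H_v(D)=j}\ \sum_{w\ne v}e^{-\eta H_w(D^v)}.
\]
The deleted indices depend only on coordinate $v$ of the samples, which is independent of coordinate $w$. Hence $\E[R]=Jb\,(J-1)M^{n-m}\le6M^{n-m}/b$. By Markov's inequality, with probability at least $1-e^{-2}-1/4>1/2$, such a $v$ exists and $R\le24M^{n-m}/b$.

On this event, let $U$ be the point mass at the first such $v$, and let $D_r=D^v$. Then $L(U)=p$, $\Lh(U|D_r)=(j-m)/N$, and
\[
\KL(U\|P_{W|D_r})=-\log P_{W|D_r}(v)\le\log\bigl(1+24\,e^{\eta(j-m)}M^{n-m}/b\bigr).
\]
We use the standard estimate $b\ge e^{-n\kl(j/n\|p)}/(n+1)$ and the identity $\kl(q\|s)=\kl(q\|p)+\eta q+\log M$. They give
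\[
e^{\eta(j-m)}M^{n-m}/b\le(n+1)\exp\bigl(n\,\kl(j/n\|s)-m(\eta+\log M)\bigr).
\]
By Jensen's inequality, $\log M\ge-\eta p$. The theorem follows from $1+24(n+1)e^x\le25(n+1)e^{[x]_+}$. \qed

\paragraph{Proof of the lower bound in Corollary~\ref{cor:fl}(b).}
Take the identity as the reference mapping, keep $N$ fixed, and let $J\to\infty$. For an oblivious request, the variables $H_w(D_r)$ are i.i.d.\ binomial with parameters $N$ and $p$. By the law of large numbers,
\[
\E_{P_{W|D_r}}\bigl[e^{-\beta\Lh(W|D_r)}\bigr]=\frac{\sum_we^{-(\eta+\lambda)H_w(D_r)}}{\sum_we^{-\eta H_w(D_r)}}\longrightarrow\Bigl(\frac{1-p+pe^{-\eta-\lambda}}M\Bigr)^N=(1-s+se^{-\lambda})^N
\]
in probability. The ratio lies in $[0,1]$, so $\xi_{\FL}\to e^{N\lambda p}(1-s+se^{-\lambda})^N$. The supremum of this limit over $p\in(0,1)$ is $e^{N\psi_\eta(\lambda)}$. \qed

\end{document}
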